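\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\bf A short proof of Sobolev convergence for\\ log-determinants of Wigner matrices}
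\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cipolloni and Lopatto proved that, on a compact bulk interval, the centered log-determinant and counting function of a smooth real symmetric Wigner matrix converge in law to Gaussian fields in $H^{-s}$ for every $s>0$. We give a short proof, which needs finite moments of all orders but no smoothness of the entries. The only random matrix theorem it quotes is the classical central limit theorem for a fixed regular test function.
\end{abstract}

\section{Introduction}

Let $H_N$ be an $N\times N$ real symmetric Wigner matrix with eigenvalues $\lambda_1,\dots,\lambda_N$, scaled so that the limiting spectrum is $[-2,2]$. For a regular function $f$, the centered linear statistic
\[
\cN_N(f)=\sum_j f(\lambda_j)-\E\sum_j f(\lambda_j)
\]
has a Gaussian limit \cite{Joh98,LP09,Shc11}. The singular choices $f=\log|\cdot-E|$ and $f=\mathbf 1_{(-\infty,E]}$ give the log-determinant and the eigenvalue counting function. As functions of $E$, these have limits that are only distributions. Following work on Haar unitary matrices \cite{HKO01}, Fyodorov, Khoruzhenko, and Simm proved convergence of the GUE log-determinant in $H^{-s}$ for $s>1/2$ \cite{FKS16}. Cipolloni and Lopatto then treated both fields in the bulk, for every $s>0$, when the entries have smooth sub-Gaussian densities \cite{CL26}.

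The proof in \cite{CL26} estimates the variance of each Fourier coefficient of the field by the $H^{1/2+\varepsilon}$ bound of Landon and Sosoe \cite{LS22}. That bound takes about a hundred pages to prove, and it relies on local laws, Wegner estimates, and homogenization of Dyson Brownian motion. The variance bound of Sosoe and Wong \cite{SW13} and eigenvalue rigidity are also used, to remove cutoffs.

We prove both theorems of \cite{CL26} without any of these results, assuming finite moments in place of smoothness. Tightness requires only a weighted \emph{sum} of the variances of the Fourier coefficients, and this sum can be read off from the resolvent $G(z)=(H_N-z)^{-1}$. Set
\begin{equation}\label{eq:S}
S_\eta(E)=\Tr G(E+i\eta)-\E\Tr G(E+i\eta),\qquad \eta>0.
\end{equation}
Up to constant factors, the two fields are the real and imaginary parts of $i\int_0^\infty S_\eta\,d\eta$. We show, by removing a single row of $H_N$, that $S_\eta$ has size at most $\eta^{-1-\varepsilon}$ in $L^2$ for small $\eta$. Since $S_\eta(E)$ is analytic in $E+i\eta$, its size in $H^{-s}$ is at most $\eta^{-1+s-\varepsilon}$ for $s\le1$. The integral therefore converges in $H^{-s}$ uniformly in $N$. Its truncations are regular linear statistics, to which the classical central limit theorem applies.

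Several steps come from earlier work. The tightness criterion and the kernel identities (Lemmas~\ref{lem:criterion} and~\ref{lem:kernels}) are as in \cite{CL26}. The passage from resolvent variances to Sobolev norms is in the spirit of Shcherbina's \cite[Proposition~1]{Shc11}, who credits the idea to \cite{Joh98}. Lemma~\ref{lem:row} follows the proof of \cite[Proposition~2]{Shc11}, and that paper also integrates over $E$ to remove a resolvent entry. Testing the self-consistent equation against a conjugate error term is the Stein-type method of G\"otze, Naumov, and Tikhomirov \cite{GT16,GNT15}. The resolvent bound itself is of a known type; see \cite[Proposition~4.1]{SW13}, and \cite{CMS15,GNT15} for sharper pointwise bounds when $\eta\ge C/N$. The latter proofs control high moments of individual entries $G_{ii}$ by an induction on scales. We avoid that step by arranging that $|G_{ii}|$ occurs only to the first power. It can then be replaced by its average over $i$, and the estimate closes with one linear inequality.

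\subsection*{Notations and conventions}

Throughout, $N\ge2$ and $I=[a,b]\subset(-2,2)$ is fixed. We write $\ip{u}{v}=\int_I uv\,dE$ and
\[
e_k(E)=\sqrt{\frac{2}{b-a}}\,\sin\big(\sqrt{\mu_k}\,(E-a)\big),\qquad \mu_k=\Big(\frac{\pi k}{b-a}\Big)^2,\qquad k\ge1.
\]
As in \cite{CL26}, $H^{-s}(I)$ is the completion of $L^2(I)$ in the norm given by
\[
\|u\|_{H^{-s}(I)}^2=\sum_{k\ge1}(1+\mu_k)^{-s}|\ip{u}{e_k}|^2 .
\]
Its dual $H_0^s(I)\subset L^2(I)$ has the weights $(1+\mu_k)^s$, and $\operatorname{span}\{e_k\}$ is dense in it. For a random, possibly complex, function $u$ on $I$ we put
\[
\tn{u}_{-s}=\big(\E\|u\|_{H^{-s}(I)}^2\big)^{1/2},\qquad \tn{u}=\tn{u}_0=\Big(\int_I\E|u(E)|^2\,dE\Big)^{1/2}.
\]
For complex $Y$ we set $\Var Y=\E|Y-\E Y|^2$, and $\log$ is the principal branch. Constants $c,C>0$ may depend on $I$, the entry laws, and fixed exponents, but not on $N$, $E$, $\eta$, or $\delta$.

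We parametrize $E\in I$ by $E=2\cos\alpha$, with $\alpha\in(0,\pi)$. For $\im z>0$, the Stieltjes transform $m=m(z)$ of the semicircle law satisfies
\begin{equation}\label{eq:m}
1+zm+m^2=0,\qquad |m|<1,\qquad \im m>0.
\end{equation}
It extends continuously to $I$ with $m(E)=-e^{-i\alpha}$. In particular, $\im m(E+i\eta)\ge c$ for $E\in I$ and $0<\eta\le1$.

\section{Main Results}

\begin{assumption}\label{ass}
The matrix $H_N=(H_{ij})$ is real symmetric, with $(H_{ij})_{i\le j}$ independent. The law of $\sqrt N H_{ij}$ is that of $\chi_{\mathrm{od}}$ for $i<j$ and that of $\chi_{\mathrm d}$ for $i=j$. These two variables do not depend on $N$, are centered, have finite moments of all orders, and satisfy $\E\chi_{\mathrm{od}}^2=1$ and $\E\chi_{\mathrm d}^2=2$.
\end{assumption}

Let $s_4=\E\chi_{\mathrm{od}}^4-3\ge-2$. The two fields are
\[
L_N(E)=\cN_N\big(\log|\cdot-E|\big),\qquad \fn_N(E)=\cN_N\big(\mathbf 1_{(-\infty,E]}\big).
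\]
Since $\int_I\log^2|\lambda-E|\,dE\le C(1+\lambda^2)$, both are defined for almost every $E$ and are square-integrable random elements of $L^2(I)$, even for discrete entries.

\begin{definition}[Limiting covariances]
For $E,E'\in I$, let
\begin{align*}
K_{\log}(E,E')&=-\log|E-E'|+\frac{s_4}{8}(2-E^2)(2-E'^2),\\
K_{\mathrm{cnt}}(E,E')&=\frac1{\pi^2}\log\frac{4-EE'+\sqrt{4-E^2}\sqrt{4-E'^2}}{2|E-E'|}
+\frac{s_4}{8\pi^2}EE'\sqrt{4-E^2}\sqrt{4-E'^2}.
\end{align*}
These kernels lie in $L^2(I\times I)$, so they define bounded bilinear forms $V_{\log}$ and $V_{\mathrm{cnt}}$ on $L^2(I)$. For real $\phi,\psi\in L^2(I)$, also let
\begin{equation}\label{eq:V}
\cV(\phi,\psi)=\sum_{k\ge1}v_k\bigg(\int_I\Big(\phi(E)\cos k\alpha+\frac{\psi(E)}{\pi}\sin k\alpha\Big)dE\bigg)^2,
\qquad v_k=\frac2k+\frac{s_4}{2}\mathbf 1_{k=2}.
\end{equation}
By Bessel's inequality in the variable $\alpha$, this is a bounded quadratic form on $L^2(I)^2$.
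\end{definition}

\begin{theorem}\label{thm:main}
Let $H_N$ satisfy Assumption~\ref{ass}, let $I\subset(-2,2)$ be a compact interval, and let $s>0$. Then $(L_N,\fn_N)$ converges in law in $H^{-s}(I)^2$ to the centered Gaussian pair $(X^{\log},X^{\mathrm{cnt}})$ determined by
\[
\Var\big(\ip{X^{\log}}{\phi}+\ip{X^{\mathrm{cnt}}}{\psi}\big)=\cV(\phi,\psi),\qquad \phi,\psi\in H_0^s(I).
\]
The covariance forms of $X^{\log}$ and $X^{\mathrm{cnt}}$ on $H_0^s(I)$ are $V_{\log}$ and $V_{\mathrm{cnt}}$, respectively.
\end{theorem}

Taking marginals gives \cite[Theorems~2.4 and~2.5]{CL26}. Those theorems assume, in addition to Assumption~\ref{ass}, smooth densities, sub-Gaussian tails, and relations between the cumulants of $\chi_{\mathrm d}$ and $\chi_{\mathrm{od}}$. The main estimate is proved in Section~\ref{s:resolvent}, and Theorem~\ref{thm:main} is deduced in Section~\ref{s:fields}.

\section{Preliminary Results}

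\subsection{Functional analysis background}

\begin{lemma}\label{lem:criterion}
Let $0<r<s$, and let $(X_N,X_N')$ be random pairs of real functions in $L^2(I)$ with $\sup_N(\tn{X_N}_{-r}+\tn{X'_N}_{-r})<\infty$. Suppose that
\[
\E\exp\big(i\ip{X_N}{\phi}+i\ip{X_N'}{\psi}\big)\to e^{-\cV(\phi,\psi)/2}\qquad\text{for all real }\phi,\psi\in\operatorname{span}\{e_k\}.
\]
Then $(X_N,X_N')$ converges in law in $H^{-s}(I)^2$ to the centered Gaussian pair with variance form $\cV$.
\end{lemma}

\begin{proof}
Since $(1+\mu_k)^{r-s}\to0$, balls of $H^{-r}(I)$ are relatively compact in $H^{-s}(I)$. Markov's inequality then gives tightness. The characteristic functional of any subsequential limit equals $e^{-\cV/2}$ on a dense subspace of $H_0^s(I)^2$, hence everywhere by continuity. This determines the limit.
\end{proof}

\subsection{Linear statistics and quadratic forms}

We quote three results. The first is the central limit theorem \cite[Theorem~1]{Shc11}, which holds more generally for test functions in $H^{3/2+\varepsilon}(\R)$.

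\begin{proposition}\label{prop:clt}
Under Assumption~\ref{ass}, for each fixed real $f$ in the Sobolev space $H^2(\R)$, the statistic $\cN_N(f)$ converges in law to a centered Gaussian of variance
\[
Q(f)=\frac12\sum_{k\ge1}k\,c_k(f)^2+\frac{s_4}{2}c_2(f)^2,
\qquad c_k(f)=\frac2\pi\int_0^\pi f(2\cos\theta)\cos k\theta\,d\theta .
\]
\end{proposition}

Here $Q$ is the usual Chebyshev form of the integral formula \cite[(1.10)]{Shc11}; see \cite[Appendix~E]{LS22}. In the notation of \eqref{eq:V}, $Q(f)=\sum_k v_k\,(k\,c_k(f)/2)^2$.

The other two are textbook inequalities. If $\xi\in\R^n$ has independent coordinates distributed as $\chi_{\mathrm{od}}$, and $M$ is a deterministic complex matrix, then by \cite[Lemma~B.26]{BS10},
\begin{equation}\label{eq:quad}
\E\big|\xi^\top M\xi-\Tr M\big|^p\le C_p(\Tr MM^*)^{p/2},\qquad p\ge2,
\end{equation}
with $C_p$ independent of $n$ and $M$. If $F$ is a square-integrable function of independent random vectors $R_1,\dots,R_n$, the Efron--Stein inequality \cite[Theorem~3.1]{BLM13} states that
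\begin{equation}\label{eq:ES}
\Var F\le\sum_i\E\Var\big(F\mid R_j,\ j\ne i\big).
\end{equation}

\section{Covariance Calculations}

\subsection{The two kernels}

\begin{lemma}\label{lem:kernels}
For real $\phi\in L^2(I)$, we have $\cV(\phi,0)=V_{\log}(\phi,\phi)$ and $\cV(0,\phi)=V_{\mathrm{cnt}}(\phi,\phi)$.
\end{lemma}

\begin{proof}
Let $E=2\cos\alpha$, $E'=2\cos\beta$, and $p_\pm=|2\sin\frac{\alpha\pm\beta}2|$. The Fourier series $\sum_k k^{-1}\cos kt=-\log|2\sin(t/2)|$ gives, in $L^2(I\times I)$,
\[
\sum_{k\ge1}\frac2k\cos k\alpha\cos k\beta=-\log(p_+p_-),\qquad
\sum_{k\ge1}\frac2k\sin k\alpha\sin k\beta=\log\frac{p_+^2}{p_+p_-}.
\]
Here $p_+p_-=|E-E'|$ and $2p_+^2=4-EE'+\sqrt{4-E^2}\sqrt{4-E'^2}$. The $s_4$ terms agree because $2\cos2\alpha=E^2-2$ and $2\sin2\alpha=E\sqrt{4-E^2}$.
\end{proof}

\subsection{The regularized logarithm}

For $0<\delta\le1$ and $t\in\R$, define
\begin{equation}\label{eq:ell}
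\ell_\delta(t)=i\int_\delta^{1/\delta}\frac{d\eta}{t-i\eta}=\log(t-i\delta)-\log(t-i/\delta).
\end{equation}

\begin{lemma}\label{lem:variance}
Let $\phi,\psi\in C^1(I)$ be real, and set $g=\phi+i\psi/\pi$. Then
\[
f_\delta(\lambda)=\re\int_I g(E)\,\ell_\delta(\lambda-E)\,dE
\]
belongs to $H^2(\R)$, and $Q(f_\delta)\to\cV(\phi,\psi)$ as $\delta\to0$.
\end{lemma}

\begin{proof}
The integral in \eqref{eq:ell} shows that $\ell_\delta\in H^2(\R)$, and hence $f_\delta\in H^2(\R)$. Put $w=-m(z)$, so that $z=w+w^{-1}$ and $|w|<1$. Taking logarithms in
\[
2\cos\theta-z=-w^{-1}(1-we^{i\theta})(1-we^{-i\theta})
\]
gives $c_k(\log(\cdot-z))=-2w^k/k$. Therefore
\[
Q(f_\delta)=\sum_{k\ge1}v_k\big(d_k(\delta)-d_k(1/\delta)\big)^2,\qquad
d_k(\eta)=\re\int_I g(E)\,w(E+i\eta)^k\,dE .
\]
For $k\ge2$, the function $w^k$ is the $z$-derivative of $\frac{w^{k+1}}{k+1}-\frac{w^{k-1}}{k-1}$. An integration by parts thus gives $|d_k(\eta)|\le C_g/k$, uniformly in $\eta>0$. As $\delta\to0$, we have $w(E+i\delta)\to e^{-i\alpha}$ and $w(E+i/\delta)\to0$. Since $\re(ge^{-ik\alpha})=\phi\cos k\alpha+\pi^{-1}\psi\sin k\alpha$, dominated convergence yields \eqref{eq:V}.
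\end{proof}

\section{The Trace of the Resolvent}\label{s:resolvent}

In this section $z=E+i\eta$ with $\eta>0$, $G=G(z)$, and $m_N=N^{-1}\Tr G$. Primes denote derivatives in $z$.

\subsection{Preliminary estimates}

Write
\[
H_N=\begin{pmatrix}h&x^\top\\ x&\widehat H\end{pmatrix},\qquad \widehat G=(\widehat H-z)^{-1},
\]
and let $\E_1$ and $\Var_1$ denote expectation and variance given $\widehat H$. Define
\[
A=z-h+x^\top\widehat Gx,\qquad B=\E_1A=z+N^{-1}\Tr\widehat G,\qquad Z=A-B.
\]

\begin{lemma}\label{lem:row}
For all $E\in\R$, $\eta>0$, and $p\ge2$,
\begin{gather}
G_{11}=-\frac1A,\qquad z+m_N=B-\frac{A'}{NA},\qquad \Big|\frac{A'}{A}\Big|\le\frac1\eta,\label{eq:schur}\\
\E_1|Z|^p\le C_p\Big(\frac{\im B}{N\eta}\Big)^{p/2},\qquad
\Var_1(\Tr G)\le\frac{C}{N\eta^3}\,\frac{\im B}{|B|^2},\label{eq:conditional}\\
\int_\R\frac{\im B}{|B|^2}\,dE=\pi,\label{eq:mass}\\
\Var(\Tr G)\le C\eta^{-4}.\label{eq:crude}
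\end{gather}
\end{lemma}

\begin{proof}
Schur's formula gives $G_{11}=-1/A$ and $\det(H_N-z)=-A\det(\widehat H-z)$. The logarithmic derivative of the latter identity is $\Tr G=\Tr\widehat G-A'/A$. By the spectral theorem,
\[
|A'|=|1+x^\top\widehat G^2x|\le1+\|\widehat Gx\|^2=\frac{\im A}{\eta}.
\]
This proves \eqref{eq:schur}.

Apply \eqref{eq:quad} with $\xi=\sqrt Nx$, and with $M=\widehat G$ and $M=\eta\widehat G^2$. Since $\eta\|\widehat G\|\le1$ and $\E|h|^p\le C_pN^{-p/2}$, we get
\[
\E_1|Z|^p+\E_1|\eta Z'|^p\le C_p\Big(\frac1N+\frac{\Tr\widehat G\widehat G^*}{N^2}\Big)^{p/2}=C_p\Big(\frac{\im B}{N\eta}\Big)^{p/2}.
\]
Both $\Tr\widehat G$ and $B'/B$ depend only on $\widehat H$, so
\[
\Var_1(\Tr G)\le\E_1\Big|\frac{A'}A-\frac{B'}B\Big|^2=\frac1{|B|^2}\,\E_1\Big|Z'-\frac{A'}{A}Z\Big|^2\le\frac{C}{N\eta^3}\,\frac{\im B}{|B|^2}.
\]

For \eqref{eq:mass}, replace $h$ by $0$ and $x$ by $N^{-1/2}\sum_ju_j$, where $(u_j)$ is a real orthonormal eigenbasis of $\widehat H$. This turns $A$ into $B$ for every $z$. Thus $-1/B$ is a diagonal resolvent entry of a symmetric matrix, and so is the Stieltjes transform of a probability measure. Its imaginary part $\im B/|B|^2$ therefore has integral $\pi$.

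Finally, apply \eqref{eq:ES} with $R_i=(H_{ij})_{j\ge i}$. The vectors $(R_j)_{j\ne i}$ determine the minor obtained by deleting row and column $i$. By permutation invariance, each summand in \eqref{eq:ES} is then at most $\E\Var_1(\Tr G)$. Now \eqref{eq:crude} follows from \eqref{eq:conditional} and $|B|\ge\im B\ge\eta$.
\end{proof}

\subsection{A mean-square local law}

For small $\eta$ we need to improve the exponent in \eqref{eq:crude} from $4$ to nearly $2$. Define
\[
\Lambda_\eta(E)=m_N(z)-m(z),\qquad \Gamma_\eta(E)=\frac1N\sum_j\frac1{|\lambda_j-z|},\qquad \gamma(\eta)=1+\tn{\Gamma_\eta}.
\]
We first bound $\Lambda$ in terms of $\Gamma$, and then $\Gamma$ in terms of $\Lambda$.

\begin{lemma}\label{lem:linear}
Fix $\varepsilon\in(0,1)$. For all $0<\eta\le1$,
\[
\tn{\Lambda_\eta}\le\frac{C\gamma(\eta)}{N\eta^{1+\varepsilon}}.
\]
\end{lemma}

\begin{proof}
Fix $E\in I$ and drop the subscript $\eta$. By \eqref{eq:m},
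\[
1+(z+m_N)m_N=(z+m_N+m)\Lambda,
\]
and $\im(z+m_N+m)\ge\im m\ge c$. Multiply by $\overline\Lambda$ and take imaginary parts and expectations. The law of $(G_{ii},m_N)$ does not depend on $i$, so
\begin{equation}\label{eq:test}
c\,\E|\Lambda|^2\le\Big|\E\Big[\big(1+(z+m_N)G_{11}\big)\overline\Lambda\Big]\Big|.
\end{equation}
By \eqref{eq:schur} and the identity $1-B/A=Z/B-Z^2/(AB)$,
\begin{equation}\label{eq:split}
1+(z+m_N)G_{11}=\frac ZB+\Big(\frac{Z^2}{B}-\frac{A'}{NA}\Big)G_{11}.
\end{equation}

The first term has conditional mean zero. Hence Cauchy--Schwarz and \eqref{eq:conditional} give
\begin{equation}\label{eq:first}
\Big|\E_1\Big[\frac ZB\,\overline\Lambda\Big]\Big|\le\frac{(\E_1|Z|^2)^{1/2}(\Var_1m_N)^{1/2}}{|B|}\le\frac{C}{(N\eta)^2}\,\frac{\im B}{|B|^2}.
\end{equation}

The second term in \eqref{eq:split} has modulus at most $W|G_{11}|/(N\eta)$, where $W=1+N\eta|Z|^2/\im B$. By \eqref{eq:conditional}, $\E W^p\le C_p$ for every $p\ge1$. If $W>\eta^{-\varepsilon}$, then $|G_{11}|\le\eta^{-1}\le W^{1/\varepsilon}$. So in all cases
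\[
W|G_{11}|\le\eta^{-\varepsilon}|G_{11}|+W^{1+1/\varepsilon}.
\]
The spectral theorem gives $N^{-1}\sum_i|G_{ii}|\le\Gamma$. Using the symmetry in $i$ again, we obtain
\begin{equation}\label{eq:second}
\E\big[W|G_{11}||\Lambda|\big]\le\eta^{-\varepsilon}\,\E\big[\Gamma|\Lambda|\big]+C\big(\E|\Lambda|^2\big)^{1/2}.
\end{equation}

Insert \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:test}, and integrate over $E\in I$. By \eqref{eq:mass} and Cauchy--Schwarz,
\[
\tn{\Lambda}^2\le\frac{C}{(N\eta)^2}+\frac{C\gamma(\eta)}{N\eta^{1+\varepsilon}}\,\tn{\Lambda}.
\]
Since $\gamma(\eta)\ge1$ and $\eta\le1$, the claim follows.
\end{proof}

\begin{proposition}\label{prop:local}
Under Assumption~\ref{ass}, for each fixed $\varepsilon\in(0,1)$ and all $0<\eta\le1$,
\[
\tn{\Lambda_\eta}\le\frac{C\log(2/\eta)}{N\eta^{1+\varepsilon}}.
\]
\end{proposition}

\begin{proof}
For real $\lambda$, the triangle inequality gives
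\[
\frac1{|\lambda-z|}=\int_\eta^\infty\frac{dy}{(|\lambda-z|+y-\eta)^2}\le\int_\eta^\infty\frac{dy}{|\lambda-E-iy|^2}.
\]
Average this over the eigenvalues. Since $\im m_N(E+iy)\le\min\{1/y,\,1+|\Lambda_y(E)|\}$,
\[
\Gamma_\eta(E)\le\int_\eta^\infty\im m_N(E+iy)\,\frac{dy}{y}\le1+\int_\eta^1\big(1+|\Lambda_y(E)|\big)\frac{dy}y .
\]
Take norms and apply Lemma~\ref{lem:linear}. The function $\gamma$ is finite and nonincreasing, so for some constant $C_0$,
\begin{equation}\label{eq:closed}
\gamma(\eta)\le C_0\log(2/\eta)+\frac{C_0}{N\eta^{1+\varepsilon}}\,\gamma(\eta).
\end{equation}

We may assume $N\ge2C_0$, since otherwise the bound $|\Lambda_\eta|\le2/\eta$ suffices. Define $\eta_0\le1$ by $N\eta_0^{1+\varepsilon}=2C_0$. For $\eta\ge\eta_0$, inequality \eqref{eq:closed} gives $\gamma(\eta)\le2C_0\log(2/\eta)$, and the claim follows from Lemma~\ref{lem:linear}. For $\eta<\eta_0$ we use the standard observation that $\eta\Gamma_\eta$ is nondecreasing in $\eta$. Together with $|\Lambda_\eta|\le1+\Gamma_\eta$, it gives
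\[
\tn{\Lambda_\eta}\le C\gamma(\eta)\le C\,\frac{\eta_0}{\eta}\,\gamma(\eta_0)\le\frac{C\log(2/\eta_0)}{N\eta\,\eta_0^{\varepsilon}}\le\frac{C\log(2/\eta)}{N\eta^{1+\varepsilon}}.\qedhere
\]
\end{proof}

\section{The Log-Determinant and Counting Fields}\label{s:fields}

We treat the two fields together. Let $\ell_0(t)=\log|t|-i\pi\mathbf 1_{t\le0}$. Recalling \eqref{eq:S} and \eqref{eq:ell}, set
\begin{align*}
\Phi_N(E)&=\cN_N\big(\ell_0(\cdot-E)\big)=L_N(E)-i\pi\,\fn_N(E),\\
\Phi_N^\delta(E)&=\cN_N\big(\ell_\delta(\cdot-E)\big)=i\int_\delta^{1/\delta}S_\eta(E)\,d\eta .
\end{align*}

\subsection{Uniform Sobolev bounds}

\begin{lemma}\label{lem:majorant}
Fix $r\in(0,1)$. Then $\tn{S_\eta}_{-r}\le C\eta^{-1+r/2}$ for $0<\eta\le1$, and $\tn{S_\eta}_{-r}\le C\eta^{-2}$ for $\eta\ge1$.
\end{lemma}

\begin{proof}
The second bound follows from \eqref{eq:crude}. Let $\eta\le1$. Proposition~\ref{prop:local} with $\varepsilon=r/4$ gives
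\[
\tn{S_\eta}\le N\tn{\Lambda_\eta}\le C\eta^{-1-r/2}.
\]
The functions $e_k$ vanish at the endpoints of $I$, and the functions $\mu_k^{-1/2}\partial_Ee_k$ are orthonormal. Integration by parts and Bessel's inequality therefore give $\|\partial_Eu\|_{H^{-1}(I)}\le\|u\|_{L^2(I)}$ for $u\in C^1(I)$. By analyticity, $\partial_\eta S_\eta=i\,\partial_ES_\eta$, so
\[
\tn{S_\eta}_{-1}\le\tn{S_1}+\int_\eta^1\tn{S_y}\,dy\le C\eta^{-r/2}.
\]
H\"older's inequality, applied to the sum over $k$, now yields
\[
\tn{S_\eta}_{-r}\le\tn{S_\eta}^{1-r}\,\tn{S_\eta}_{-1}^{r}\le C\eta^{-1+r/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:approx}
Fix $r\in(0,1)$. For all $N$ and $0<\delta\le1$, we have $\tn{\Phi_N-\Phi_N^\delta}_{-r}\le C\delta^{r/2}$.
\end{lemma}

\begin{proof}
For real $t\ne0$,
\[
\ell_\delta(t)-\ell_0(t)+\log(-i/\delta)=\log(1-i\delta/t)-\log(1+i\delta t).
\]
On the right, the first term has $L^2(\R)$ norm $C\sqrt\delta$ by scaling, and the second has modulus at most $\delta|t|$. The constant on the left disappears on centering. As $\E\sum_j\lambda_j^2<\infty$, it follows that $\tn{\Phi_N^\delta-\Phi_N}\to0$ when $\delta\to0$ with $N$ fixed. Hence, by Minkowski's inequality and Lemma~\ref{lem:majorant},
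\[
\tn{\Phi_N-\Phi_N^\delta}_{-r}\le\int_0^\delta\tn{S_\eta}_{-r}\,d\eta+\int_{1/\delta}^\infty\tn{S_\eta}_{-r}\,d\eta\le C\delta^{r/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Choose $0<r<\min\{s,1\}$. We check the hypotheses of Lemma~\ref{lem:criterion}. Since $\Phi_N^1=0$, Lemma~\ref{lem:approx} with $\delta=1$ gives
\[
\tn{L_N}_{-r}^2+\pi^2\tn{\fn_N}_{-r}^2=\tn{\Phi_N}_{-r}^2\le C.
\]
Next, let $\phi,\psi\in\operatorname{span}\{e_k\}$ be real, and take $g$ and $f_\delta$ as in Lemma~\ref{lem:variance}. Then
\[
Y_N:=\ip{L_N}{\phi}+\ip{\fn_N}{\psi}=\re\ip{\Phi_N}{g},\qquad \cN_N(f_\delta)=\re\ip{\Phi_N^\delta}{g}.
\]
By Lemma~\ref{lem:approx}, $\E|Y_N-\cN_N(f_\delta)|\le C_g\delta^{r/2}$ for all $N$. Proposition~\ref{prop:clt}, applied to $f_\delta$ with $\delta$ fixed, therefore gives
\[
\limsup_{N\to\infty}\big|\E e^{iY_N}-e^{-Q(f_\delta)/2}\big|\le C_g\delta^{r/2}.
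\]
Letting $\delta\to0$ and using Lemma~\ref{lem:variance}, we find $\E e^{iY_N}\to e^{-\cV(\phi,\psi)/2}$. Lemma~\ref{lem:criterion} now gives the convergence in $H^{-s}(I)^2$. Lemma~\ref{lem:kernels} and polarization identify the two marginal covariance forms as $V_{\log}$ and $V_{\mathrm{cnt}}$.
\end{proof}

\end{document}
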